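\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ub}{\bar u}
\newcommand{\Ab}{\bar A}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title[Exactness of convex relaxations for Cauchy problems]
{Friedrichs symmetrizers and exactness of\\ convex relaxations for Cauchy problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

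\begin{document}

\begin{abstract}
We study when the occupation measure relaxation of a PDE-constrained variational problem is exact. The constraint is a spatially periodic first-order Cauchy problem with a smooth solution, whose values and gradients lie in the interior of prescribed compact sets. For quasilinear hyperbolic systems with constant multiplicities, whose coefficient matrices are irreducible at each point along the solution, we prove that the relaxation is exact if and only if these matrices are Friedrichs symmetrizable at each such point. This condition fails for generic strictly hyperbolic matrices of size at least three in two or more space dimensions, so well-posed problems can have a relaxation gap. For linear systems with constant coefficients and $m$ unknowns, hyperbolic or not, we prove that adding the derivatives up to order $m-1$ as unknowns always closes the gap, and that no lower order does so for all such systems in all dimensions. For a form of Lewy's equation, whose coefficients are affine in time, no finite order closes the gap.
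\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

Convex relaxation makes it possible to bound quantities that depend on the solution of a nonlinear partial differential equation (PDE) without discretizing the equation. This paper is about whether the bounds are sharp. We consider the functional
\begin{equation}
L[u]:=\int_X l(x,u,Du)\dd x,\qquad X:=(0,T)\times\Td,\quad \mathbb{T}:=\R/\mathbb{Z},
\end{equation}
where $l$ is continuous and $u:X\to\R^m$ must solve the Cauchy problem
\begin{equation}
\label{e:pde}
\partial_tu+\sum_{j=1}^dA_j(x,u)\,\partial_ju=b(x,u),\qquad u(0,\cdot)=u_0 .
\end{equation}
Here $x=(t,x')$, and the real $m\times m$ matrices $A_j$ and the vector $b$ are smooth on $\overline X\times\R^m$. We set $\partial_0:=\partial_t$ and $A_0:=I$. The index $j$ runs from $1$ to $d$, while $\alpha$ and $\beta$ run from $0$ to $d$. Given compact sets $Y\subset\R^m$ and $Z\subset\R^{m\times(d+1)}$, let $\mathcal U$ be the set of Lipschitz solutions of \eqref{e:pde} with $u\in Y$ and $Du\in Z$ almost everywhere, and let
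\begin{equation}
L^*:=\inf_{u\in\mathcal U}L[u].
\end{equation}
Throughout, we assume that \eqref{e:pde} has a solution $\ub\in C^\infty(\overline X;\R^m)$ such that $\ub$ and $D\ub$ take values in the interiors of $Y$ and $Z$. For every system treated below, $\ub$ is the only element of $\mathcal U$.

Korda, Henrion and Lasserre \cite{KHL} bound $L^*$ from below by the value $\mathbb P$ of a linear program over measures. Valmorbida \textit{et al.}\ \cite{VAP} use integration by parts and pointwise inequalities, which leads to a second bound $\mathbb D$. Fantuzzi \cite{F} proved that $\mathbb D=\mathbb P$ when $Y$ and $Z$ are bounded. For polynomial data, this value can be approached with semidefinite programs (SDPs). The question left open in \cite[Remark~2]{F} and in \cite{KHL} is which constraints guarantee that $\mathbb P=L^*$.

The known answers are sufficient conditions and counterexamples. There is no gap for some quadratic problems \cite{CBFG}, for convex problems \cite{FT,HKKR}, and for scalar problems that are convex in the gradient \cite{KRZ}. Among evolution equations, the same holds for scalar conservation laws once entropy inequalities are imposed \cite{MWHL}, and for scalar reaction--diffusion equations once an extra energy identity is imposed \cite{LFFHK}. Gaps can be caused by nonconvex constraints and incompatible gradients \cite{FT}, or by multivalued maps with no continuous branch \cite{Lav,KRZ}. None of these mechanisms seems relevant to \eqref{e:pde}, which is affine in $Du$ and has a single solution. One might therefore expect that a well-posed Cauchy problem has no gap.

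We show that the deciding property is not well-posedness, but symmetrizability in the sense of Friedrichs \cite{Fr}. Suppose that \eqref{e:pde} is hyperbolic with constant multiplicities and that, for each $x$, the matrices $A_j(x,\ub(x))$ have no nontrivial common invariant subspace. Theorem~\ref{th:main} states that $\mathbb P=L^*$ for all objectives $l(x,u)$ if and only if, for each $x$, some positive definite $S$ makes every $SA_j(x,\ub(x))$ symmetric. Sufficiency is the classical energy method, applied to measures as in the theory of weak--strong uniqueness \cite{DiP,BDS}. Our contribution is the converse. It holds for every smooth solution, and failure of symmetrizability at one point is enough. Strictly hyperbolic systems with no symmetrizer have been known since Lax \cite{Lax}, and are generic if $m\ge3$ and $d\ge2$. For constant coefficients and $b=0$, Theorem~\ref{th:linear} gives a complete criterion with no further assumptions on the matrices.

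We then ask if the gap can be closed by treating the derivatives of $u$ up to order $k$ as additional unknowns. For linear systems with constant coefficients, Theorem~\ref{th:order} shows that $k=m-1$ always suffices, even if the problem is ill posed. This order cannot be lowered when $d=m^2$, and the required order grows linearly with $m$ already for strictly hyperbolic systems with $d=2$. The upper bound adapts an identity of Tr\`eves \cite{Tr}. The lower bounds use polynomial symmetrizers, which appear in related forms in \cite{God,HR,Kum}. Finally, Theorem~\ref{th:lewy} gives a linear system with polynomial coefficients for which every $k$ fails.

Section~\ref{s:relax} recalls the relaxation. The exactness criteria are proved in section~\ref{s:exact}, and higher derivatives are treated in section~\ref{s:order}. Section~\ref{s:comments} discusses consequences and limitations.

\section{Convex relaxation of a Cauchy problem}
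\label{s:relax}

\subsection{A convex program over measures}
\label{ss:program}

Let $y$ and $z=(z_0,\ldots,z_d)$ stand for $u$ and $Du$, and set
\[
\Omega:=\Big\{(x,y,z)\in\overline X\times Y\times Z:\ \sum_\alpha A_\alpha(x,y)z_\alpha=b(x,y)\Big\},
\qquad \Gamma:=\{T\}\times\Td\times Y.
\]
The total divergence of $\theta\in C^1(\overline X\times\R^m;\R^{d+1})$ is
$\Div\theta:=\sum_\alpha(\partial_\alpha\theta_\alpha+z_\alpha\cdot\nabla_y\theta_\alpha)$.
Let $\cM$ be the set of pairs of finite non-negative measures, $\mu$ on $\Omega$ and $\nu$ on $\Gamma$, such that
\begin{equation}
\label{e:div}
\langle\Div\theta,\mu\rangle=\langle\theta_0,\nu\rangle-\int_{\Td}\theta_0(0,x',u_0(x'))\dd x'
\qquad\text{for all }\theta .
\end{equation}
The occupation measure of $\ub$, which is the image of $\mathrm dx$ under $x\mapsto(x,\ub,D\ub)$, gives one element of $\cM$. Hence
\begin{equation}
\mathbb P:=\inf_{(\mu,\nu)\in\cM}\langle l,\mu\rangle\le L[\ub].
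\end{equation}

This is the program of \cite{KHL} and \cite[section~3]{F}, written for a periodic domain. Indeed, test functions independent of $y$ force the $x$-marginals of $\mu$ and of the boundary measures to be Lebesgue measures. This gives the mass constraints and determines the boundary measure at $t=0$. The dual bound is
\begin{equation}
\label{e:dual}
\mathbb D:=\sup_\theta\Big\{T\min_\Omega(l+\Div\theta)-\max_\Gamma\theta_0+\int_{\Td}\theta_0(0,x',u_0)\dd x'\Big\},
\end{equation}
and the minimax proof of \cite[Theorem~1]{F} gives $\mathbb D=\mathbb P$.

We call the relaxation \emph{exact} if $y=\ub(x)$ holds $\mu$-a.e.\ for every $(\mu,\nu)\in\cM$.

\begin{proposition}
\label{p:gap}
Suppose that $\mathcal U=\{\ub\}$. If the relaxation is exact, then $\mathbb P=L^*$ for every continuous $l$ that is convex in $z$. Otherwise, $\mathbb P<L^*$ for some $l(x,y)$ that is polynomial in $(t,y)$ and a trigonometric polynomial in $x'$.
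\end{proposition}

\begin{proof}
In the exact case, take $\theta$ with a single nonzero component $\theta_\alpha=\varphi(x)\cdot(y-\ub(x))$, where $\varphi\in C^1_c(X;\R^m)$. Then \eqref{e:div} shows that the conditional mean of $z$ given $x$ is $D\ub(x)$, and Jensen's inequality gives $\langle l,\mu\rangle\ge L[\ub]$. In the other case, $l=-|y-\ub(x)|^2$ has $\mathbb P<0=L^*$. The strict inequality survives a small uniform perturbation of $l$.
\end{proof}

\subsection{Measures generated by rotations}

An average of occupation measures over a sphere of parameters does not change if the sphere is rotated. The relaxation permits a different infinitesimal rotation in each coordinate direction, with no compatibility condition between them. All gaps in this paper come from this freedom.

\begin{proposition}
\label{p:rot}
Let $\Sigma$ be the unit sphere of a finite-dimensional Euclidean space, with uniform probability measure $\mathrm d\eta$. Let $y(x,\eta)$ and $z(x,\eta)$ be smooth on $\overline X\times\Sigma$, with $(x,y,z)\in\Omega$ and $y=u_0$ at $t=0$. Suppose that for each $x\in X$ there are skew-symmetric linear maps $\Xi_\alpha(x)$ such that
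\[
z_\alpha=\partial_\alpha y+(D_\eta y)\,\Xi_\alpha(x)\eta .
\]
Then the images of $\mathrm dx\,\mathrm d\eta$ under $(x,y,z)$ and of $\mathrm dx'\,\mathrm d\eta$ under $(x,y)|_{t=T}$ form an element of $\cM$.
\end{proposition}

\begin{proof}
Put $\Theta(x,\eta):=\theta(x,y(x,\eta))$. Then $\Div\theta=\sum_\alpha(\partial_\alpha\Theta_\alpha+\nabla_\eta\Theta_\alpha\cdot\Xi_\alpha\eta)$. The second term has zero mean over $\Sigma$ by rotation invariance. Integrating the first one gives \eqref{e:div}.
\end{proof}

\section{Exactness}
\label{s:exact}

\subsection{Symmetrizers}

For a tuple $A=(A_1,\ldots,A_d)$ of real $m\times m$ matrices, write $A(\xi):=\sum_j\xi_jA_j$ and
\[
\cS(A):=\{S\in\R^{m\times m}:\ SA_\alpha\text{ is symmetric for }\alpha=0,\ldots,d\}.
\]
Elements of $\cS(A)$ are symmetric because $A_0=I$. The tuple is \emph{symmetrizable} if $\cS(A)$ contains a positive definite matrix. It is \emph{irreducible} if $\{0\}$ and $\R^m$ are the only subspaces invariant under all $A_j$. It is \emph{hyperbolic with constant multiplicities} if, for $\xi\ne0$, the matrix $A(\xi)$ is diagonalizable over $\R$ and its number $q$ of distinct eigenvalues does not depend on $\xi$. Strict hyperbolicity is the case $q=m$. We abbreviate $\Ab_\alpha(x):=A_\alpha(x,\ub(x))$.

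\begin{proposition}
\label{p:energy}
If there is a positive definite $S(x)\in\cS(\Ab(x))$ of class $C^1$ on $\overline X$, then the relaxation is exact.
\end{proposition}

\begin{proof}
Let $v:=y-\ub(x)$. Since $Y$ and $Z$ are bounded, on $\Omega$ we have
\begin{equation}
\label{e:difference}
\sum_\alpha\Ab_\alpha(z_\alpha-\partial_\alpha\ub)
=b(x,y)-b(x,\ub)-\sum_\alpha\big(A_\alpha(x,y)-\Ab_\alpha\big)z_\alpha=O(|v|).
\end{equation}
For $\theta_\alpha:=e^{-Kt}\,v\cdot S\Ab_\alpha v$ it follows that $\Div\theta\le e^{-Kt}(-Kv\cdot Sv+C|v|^2)$, with $C$ independent of $K$. This is at most $-e^{-Kt}|v|^2$ for large $K$. The right-hand side of \eqref{e:div} is non-negative, so $v=0$ $\mu$-a.e.
\end{proof}

The converse uses three elementary facts. First, the kernel of any $S\in\cS(A)$ is invariant under each $A_j$. For irreducible $A$, therefore, every nonzero element of $\cS(A)$ is invertible. Second, a subspace of symmetric matrices either contains a nonzero positive semidefinite matrix or is orthogonal to a positive definite one. Third, with respect to the Frobenius inner product,
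\begin{equation}
\label{e:range}
\Big\{\sum_\beta A_\beta\Phi_\beta:\ \Phi_0,\ldots,\Phi_d\text{ skew-symmetric}\Big\}=\cS(A)^\perp .
\end{equation}
Indeed, $S$ is orthogonal to the left-hand side precisely when every $S^\top A_\beta$ is symmetric.

The next result is what allows us to localize a spurious measure in both space and time.

\begin{proposition}
\label{p:alternative}
Let $A$ be irreducible and hyperbolic with constant multiplicities. If $A$ is symmetrizable, then $\dim\cS(A)=1$. If it is not, there is a positive definite $R$ such that
\begin{equation}
\label{e:R}
\tr(SA_\alpha R)=0\qquad\text{for all }S\in\cS(A)\text{ and }\alpha=0,\ldots,d.
\end{equation}
\end{proposition}

\begin{proof}
If $S,S'\in\cS(A)$ and $S$ is positive definite, then $S'-\lambda S$ is singular for some real $\lambda$, hence zero. This proves the first claim.

Suppose now that no $R$ satisfies \eqref{e:R}. We show that $A$ is symmetrizable. We may assume $m\ge2$, and then irreducibility forces $d\ge2$ and $q\ge2$. There are $S_\alpha\in\cS(A)$ such that $H:=\sum_\alpha S_\alpha A_\alpha$ is positive semidefinite and nonzero.

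We first make the $S_\alpha$ proportional. By Schur's lemma, the real matrices that commute with all $A_j$ form a division algebra. Its elements with $|\det g|=1$ form a compact group $U$. Replace each $S_\alpha$ by the average of $g^\top S_\alpha g$ over $U$. This replaces $H$ by the average of $g^\top Hg$, which is still positive semidefinite and nonzero. Let $S,S'\in\cS(A)$ be nonzero and $U$-invariant. Since $S^{-1}S'$ commutes with all $A_j$, we have $S'=cSg$ with $c>0$ and $g\in U$. Symmetry of $S'$ gives $Sg=g^\top S$, so $Sg^2=g^\top Sg=S$. Thus $(g-I)(g+I)=0$ and $g=\pm I$. We conclude that
\[
H=S\big(\tau I+A(\xi)\big)
\]
for some invertible $S\in\cS(A)$ and some $(\tau,\xi)$. If $\xi=0$, then $\tau S$ is positive definite and we are done.

For $\xi\ne0$, let $\lambda_1<\cdots<\lambda_q$ be the eigenvalues of $A(\xi)$ and $E_1(\xi),\ldots,E_q(\xi)$ its eigenspaces. These are mutually $S$-orthogonal, so the form $S$ is nondegenerate on each. Its signature on $E_i(\xi)$ is constant on the connected set $\R^d\setminus\{0\}$. Since $E_1(-\xi)=E_q(\xi)$, the signatures on $E_1$ and $E_q$ agree. Now $H=(\tau+\lambda_i)S$ on $E_i$, and one of $\tau+\lambda_1$ and $\tau+\lambda_q$ is nonzero. Hence $S$ is definite on $E_1$ and $E_q$, with the same sign. After replacing $(S,\tau,\xi)$ by its negative if necessary, this sign is positive. Then $\tau+\lambda_1\ge0$, so $\tau+\lambda_i>0$ for $i\ge2$. Thus $S$ is positive definite on every $E_i$, and so on $\R^m$.
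\end{proof}

\subsection{Quasilinear systems}

We say that \eqref{e:pde} is hyperbolic with constant multiplicities if this holds for the tuples $A(x,y)$, with the same $q$, for all $(x,y)$ near the graph of $\ub$. Such systems have a smooth microlocal symmetrizer. We need two standard consequences of this; see \cite[chapter~7]{Met} or \cite[chapter~5]{Tay}.

\begin{itemize}
\item[(W1)] Every Lipschitz function $v$ that vanishes at $t=0$ satisfies
$\|v(t)\|_{L^2}\le C\int_0^t\|\sum_\alpha\Ab_\alpha\partial_\alpha v\|_{L^2}\dd s$.
\item[(W2)] Fix an integer $n>d/2+2$. There are $\delta,C>0$ with the following property. If $s\in[0,T)$ and $v\in C^\infty(\Td;\R^m)$ satisfy $\|v-\ub(s)\|_{H^n}\le\delta$, then the PDE in \eqref{e:pde} has a unique smooth solution $u$ on $[s,T]\times\Td$ with $u(s)=v$, and $\|u-\ub\|_{C^2}\le C\|v-\ub(s)\|_{H^n}$.
\end{itemize}

Property (W1), identity \eqref{e:difference} and Gronwall's lemma give $\mathcal U=\{\ub\}$. Property (W2) is local existence and continuation combined with the $H^n$ estimate for $u-\ub$, which solves a system of the same type with a source term that vanishes at zero. By uniqueness and the Arzel\`a--Ascoli theorem, $u$ and $Du$ in (W2) depend continuously on $(s,v)$.

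We can now state our main result.

\begin{theorem}
\label{th:main}
Let \eqref{e:pde} be hyperbolic with constant multiplicities.
\begin{enumerate}
\item[(i)] If $\Ab(x)$ is irreducible and not symmetrizable at some $x\in\overline X$, then the relaxation is not exact.
\item[(ii)] If $\Ab(x)$ is irreducible at every $x\in\overline X$, then the relaxation is exact if and only if $\Ab(x)$ is symmetrizable at every $x\in\overline X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\Ab(x)$ is irreducible and symmetrizable for all $x$. Then $\cS(\Ab(x))$ is the kernel of a smooth family of linear maps and has constant dimension one. Its element of unit trace is smooth and positive definite, so Proposition~\ref{p:energy} applies. It remains to prove (i).

The plan is to spread $\ub(x)$ over a small ellipsoid and use rotations to cancel the leading terms in the PDE. The remaining error is absorbed by letting mass leave the ellipsoids. That mass is then carried to time $T$ by classical solutions.

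\smallskip
\emph{Step 1: the rotations.} Irreducibility is an open condition. So is the absence of a nonzero positive semidefinite matrix in $\cS(\Ab(x))$. Hence $\Ab(x)$ is irreducible and not symmetrizable on an open ball $O\subset X$. By semicontinuity of rank, we may shrink $O$ so that first $\cS(\Ab(x))$, and then the span of the matrices $S\Ab_\alpha(x)$ with $S\in\cS(\Ab(x))$, have constant dimension. Both spaces then vary smoothly.

Take $R$ from Proposition~\ref{p:alternative} at one point of $O$ and project it onto the orthogonal complement of the second space. After shrinking $O$ again, this gives a smooth positive definite $R(x)$ with $\Ab_\alpha R\in\cS(\Ab)^\perp$ for all $\alpha$. The linear map in \eqref{e:range} has constant rank on $O$, so there are smooth skew-symmetric $\Phi_{\alpha\beta}(x)$ with $\Ab_\alpha R+\sum_\beta\Ab_\beta\Phi_{\alpha\beta}=0$. Set $G:=R^{1/2}$ and $\Xi_{\alpha\beta}:=G^{-1}\Phi_{\alpha\beta}G^{-1}$. The matrices $\Xi_{\alpha\beta}$ are skew-symmetric, and
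\begin{equation}
\label{e:cancel}
\Ab_\alpha G+\sum_\beta\Ab_\beta G\,\Xi_{\alpha\beta}=0\quad\text{on }O,\qquad\alpha=0,\ldots,d.
\end{equation}

\smallskip
\emph{Step 2: the pointwise constraint.} Fix a nonzero $\chi\in C_c^\infty(O)$. For constants $c,\varepsilon>0$ to be chosen, set $r:=\varepsilon\chi$ and $a_\alpha:=\partial_\alpha r+c\,\delta_{\alpha0}r$. For $\eta$ in the closed unit ball $\mathbb B\subset\R^m$, define
\begin{align*}
y(x,\eta)&:=\ub+rG\eta,\\
\tilde z_\beta(x,\eta)&:=\partial_\beta\ub+r(\partial_\beta G)\eta+a_\beta G\eta+\sum_\alpha a_\alpha G\,\Xi_{\alpha\beta}\eta .
\end{align*}
Terms with a factor $r$ or $a_\alpha$ are extended by zero outside $O$. By \eqref{e:cancel},
\[
\sum_\beta\Ab_\beta\tilde z_\beta=b(x,\ub)+r\sum_\beta\Ab_\beta(\partial_\beta G)\eta .
\]
Therefore $\sum_\beta A_\beta(x,y)\tilde z_\beta-b(x,y)=rGE$, where $E(x,\eta)$ is defined on $O\times\mathbb B$ by
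\[
GE:=\sum_\beta\Ab_\beta(\partial_\beta G)\eta
+\int_0^1\Big[\sum_\beta\big((G\eta\cdot\nabla_y)A_\beta\big)\tilde z_\beta-(G\eta\cdot\nabla_y)b\Big]\dd\sigma ,
\]
and the derivatives of $A_\beta$ and $b$ are evaluated at $(x,\ub+\sigma rG\eta)$. Multiply $E$ by a fixed cutoff in $C_c^\infty(O)$ that equals one on the support of $\chi$. This does not change $rGE$, and makes $E$ smooth on $\overline X\times\mathbb B$. For fixed $c$ and $\varepsilon\to0$, the field $E$ converges with all its derivatives to a limit $E^0$ that does not depend on $c$. We fix $c>2\max|E^0|$.

Now put $z_\beta:=\tilde z_\beta-\delta_{\beta0}\,rGE$ and $V:=c\eta-E$. Since $A_0=I$, the point $(x,y,z)$ satisfies the equation that defines $\Omega$, and it lies in $\Omega$ if $\varepsilon$ is small. Moreover,
\begin{equation}
\label{e:z}
z_\beta=\partial_\beta y+\delta_{\beta0}\,rGV+\sum_\alpha a_\alpha G\,\Xi_{\alpha\beta}\eta .
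\end{equation}

\smallskip
\emph{Step 3: the mass that leaves.} Let $\rho(\eta):=c_m(1-|\eta|^2)$, normalized to be a probability density on $\mathbb B$. For $K>0$ and $\sigma\in[0,1]$, set
\begin{align*}
\kappa_\sigma&:=K\rho-\nabla_\eta\cdot\big(\rho\,(c\eta-\sigma E)\big)\\
&\phantom{:}=(K-cm+\sigma\nabla_\eta\cdot E)\,\rho+2c_m\big(c|\eta|^2-\sigma E\cdot\eta\big).
\end{align*}
For small $\varepsilon$ the last term is positive where $|\eta|\ge\frac12$, and $\rho$ is bounded away from zero elsewhere. We can thus fix $K$ so large that $\kappa_\sigma$ has a positive lower bound on $\overline X\times\mathbb B$, uniformly in $\sigma$ and in small $\varepsilon$. Note that $\kappa_0$ does not depend on $x$, and that $\kappa_1=K\rho-\nabla_\eta\cdot(\rho V)$.

We next apply Moser's argument \cite{Mos}. Since $\partial_\sigma\kappa_\sigma=\nabla_\eta\cdot(\rho E)$, the density $\kappa_\sigma$ is transported by the vector field $-\rho E/\kappa_\sigma$, which is smooth and vanishes on $\partial\mathbb B$. Its flow from $\sigma=0$ to $\sigma=1$ is a map $\Psi(x,\cdot):\mathbb B\to\mathbb B$ such that
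\begin{equation}
\label{e:moser}
\int_{\mathbb B}f(\Psi(x,\eta))\,\kappa_0(\eta)\dd\eta=\int_{\mathbb B}f(\eta)\,\kappa_1(x,\eta)\dd\eta
\qquad\text{for all }f\in C(\mathbb B).
\end{equation}
The map $\Psi$ is smooth in $(x,\eta)$, and each of its derivatives stays bounded as $\varepsilon\to0$.

For $s\in[0,T)$ and $\eta\in\mathbb B$, let $u^{s,\eta}$ be the solution of the PDE that equals $y(x,\Psi(x,\eta))$ at $t=s$. These data differ from $\ub(s)$ by $O(\varepsilon)$ in $H^n$, uniformly in $(s,\eta)$. By (W2), for small $\varepsilon$ every $u^{s,\eta}$ exists on $[s,T]\times\Td$ and satisfies $(x,u^{s,\eta},Du^{s,\eta})\in\Omega$.

\smallskip
\emph{Step 4: the measures.} Define $\mu$ and $\nu$ by
\begin{align}
\label{e:mu}
\langle f,\mu\rangle:={}&\int_X\int_{\mathbb B}e^{-Kt}f(x,y,z)\,\rho\dd\eta\dd x\\
&+\int_0^T\!\!\int_{\mathbb B}e^{-Ks}\kappa_0(\eta)\int_{(s,T)\times\Td}f(x,u^{s,\eta},Du^{s,\eta})\dd x\dd\eta\dd s,\nonumber\\
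\langle f,\nu\rangle:={}&e^{-KT}\!\int_{\Td}f(T,x',\ub)\dd x'
+\int_0^T\!\!\int_{\mathbb B}e^{-Ks}\kappa_0(\eta)\int_{\Td}f(T,x',u^{s,\eta})\dd x'\dd\eta\dd s .\nonumber
\end{align}
To check \eqref{e:div}, let $f=\Div\theta$ and $\Theta(x,\eta):=\theta(x,y(x,\eta))$. By \eqref{e:z}, in the first integral of \eqref{e:mu} we have
\[
\Div\theta=\sum_\beta\partial_\beta\Theta_\beta+V\cdot\nabla_\eta\Theta_0
+\sum_{\alpha,\beta}a_\alpha\nabla_y\theta_\beta(x,y)\cdot G\,\Xi_{\alpha\beta}\eta .
\]
Each term of the last sum integrates to zero against $\rho\dd\eta$. Where $r\ne0$ it equals $(a_\alpha/r)\nabla_\eta\Theta_\beta\cdot\Xi_{\alpha\beta}\eta$, and $\rho$ is rotation invariant. Where $r=0$ it is linear in $\eta$. We integrate the other terms by parts, using that $\rho=0$ on $\partial\mathbb B$ and that $r=0$ at $t=0$ and $t=T$. The first integral in \eqref{e:mu} becomes
\[
e^{-KT}\!\int_{\Td}\theta_0(T,x',\ub)\dd x'-\int_{\Td}\theta_0(0,x',u_0)\dd x'
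+\int_X\int_{\mathbb B}e^{-Kt}\,\Theta_0\,\kappa_1\dd\eta\dd x .
\]
In the second integral of \eqref{e:mu}, apply the divergence theorem to each $u^{s,\eta}$. The terms at time $T$ complete $\langle\theta_0,\nu\rangle$. The terms at time $s$ add up to
\[
-\int_X\int_{\mathbb B}e^{-Kt}\,\Theta_0(x,\Psi(x,\eta))\,\kappa_0(\eta)\dd\eta\dd x,
\]
which cancels the integral containing $\kappa_1$ by \eqref{e:moser}. Hence $(\mu,\nu)\in\cM$. Since $r$ is not identically zero, $\mu$ gives positive mass to $\{y\ne\ub(x)\}$.
\end{proof}

\begin{remark}
\label{r:generic}
Let $A$ be strictly hyperbolic with $m\ge3$ and $d\ge2$, and choose a basis in which $A_1$ is diagonal. Then all elements of $\cS(A)$ are diagonal, and all invariant subspaces are coordinate subspaces. If $A_2=(a_{ik})$ has no zero entry off the diagonal and $a_{12}a_{23}a_{31}\ne a_{21}a_{32}a_{13}$, then $A$ is irreducible and not symmetrizable. This holds on an open dense set of strictly hyperbolic tuples. An example is
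\begin{equation}
\label{e:example}
A_1=\begin{pmatrix}1&0&0\\0&0&0\\0&0&-1\end{pmatrix},\qquad
A_2=\begin{pmatrix}0&1&1\\1&0&1\\-1&1&0\end{pmatrix}.
\end{equation}
Here $A(\xi)$ has eigenvalues $0$ and $\pm|\xi|$. Planar acoustics has the same eigenvalues and an exact relaxation, so exactness cannot be read from the characteristic speeds.
\end{remark}

\begin{remark}
The gap is not due to periodicity. For constant coefficients and $b=0$, one can take $G$ and $\Xi_{\alpha\beta}$ constant and $c=K=0$. Then $E=0$, and the first integral in \eqref{e:mu} alone defines a feasible measure. It agrees with the occupation measure of $\ub$ outside an arbitrarily small ball. Thus \eqref{e:example} also has a gap in the setting of \cite{F}, on any bounded Lipschitz domain in $\R^3$ with $u=0$ on the whole boundary. The only admissible function there is $u=0$, as one sees by extending by zero and taking the Fourier transform.
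\end{remark}

\subsection{Systems with constant coefficients}

When the system is linear and its coefficients do not depend on $x'$, expansion in Fourier series shows that $\mathcal U=\{\ub\}$. No hyperbolicity is needed for this.

\begin{theorem}
\label{th:linear}
Let the $A_j$ be constant and $b=0$. The following are equivalent.
\begin{enumerate}
\item[(a)] The relaxation is exact.
\item[(b)] In some basis of $\R^m$, the matrices $A_j$ are simultaneously block upper triangular with symmetric diagonal blocks.
\item[(c)] For every $n$ and all Hermitian $H_0,\ldots,H_d\in\C^{n\times n}$, the map $W\mapsto\sum_\alpha A_\alpha WH_\alpha$ on $\C^{m\times n}$ has only real eigenvalues.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(c). Suppose the map has a nonreal eigenvalue, with eigenvector $W$. After adding a real multiple of $I$ to $H_0$ and rescaling all $H_\alpha$, the eigenvalue is $\ii$. For $\eta$ in the unit sphere of $\C^n$, set
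\[
y:=\ub+\varepsilon t\re(W\eta),\qquad z_\alpha:=\partial_\alpha y+\varepsilon\re(\ii WH_\alpha\eta).
\]
Then $\sum_\alpha A_\alpha z_\alpha=0$. For small $\varepsilon$, Proposition~\ref{p:rot} applies with $\Xi_\alpha=\ii H_\alpha/t$, so the relaxation is not exact.

(c)$\Rightarrow$(b). Choose a block upper triangular form with irreducible diagonal blocks. Each diagonal tuple $A'$ inherits (c). If $A'$ were not symmetrizable, $\cS(A')$ would be orthogonal to a positive definite matrix $G^2$, with $G$ positive definite. By \eqref{e:range}, there would be skew-symmetric $\Xi_\alpha$ with $\sum_\alpha A'_\alpha G\,\Xi_\alpha=G$. The choice $H_\alpha=\ii\Xi_\alpha$ then contradicts (c). So each $A'$ has a positive definite symmetrizer $S$, and conjugation by $S^{1/2}$ makes it symmetric.

(b)$\Rightarrow$(a). Denote the blocks of $A_\alpha$, $v:=y-\ub$ and $\zeta_\alpha:=z_\alpha-\partial_\alpha\ub$ by superscripts. Suppose that $v^k=0$ $\mu$-a.e.\ for all $k>i$. For such $k$, test \eqref{e:div} with the single nonzero component $\theta_j=e^{-t}v^i\cdot A_j^{ik}v^k$. This gives $\langle e^{-t}v^i\cdot A_j^{ik}\zeta_j^k,\mu\rangle=0$. Next take $\theta_\alpha=e^{-t}v^i\cdot A^{ii}_\alpha v^i$. On $\Omega$,
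\[
\Div\theta=-e^{-t}|v^i|^2-2e^{-t}\sum_j\sum_{k>i}v^i\cdot A_j^{ik}\zeta_j^k .
\]
Thus $-\langle e^{-t}|v^i|^2,\mu\rangle=\langle\theta_0,\nu\rangle\ge0$, and $v^i=0$ $\mu$-a.e. Downward induction on $i$ concludes the proof.
\end{proof}

\begin{remark}
For $n=1$, condition (c) says that the characteristic speeds are real. Exactness requires the same for noncommuting frequencies. The equivalence of (b) and (c) is akin to structure theorems for matrix pencils in free real algebraic geometry \cite{Vol}. Theorem~\ref{th:linear} also shows that irreducibility cannot be dropped from Theorem~\ref{th:main}. The pair $A_1=\diag(1,-1,0)$, $A_2=e_1e_2^\top+e_2e_1^\top+e_1e_3^\top$ is strictly hyperbolic and not symmetrizable, but it satisfies (b).
\end{remark}

\section{Relaxations with higher derivatives}
\label{s:order}

\subsection{The relaxation of order $k$}

Consider the linear system
\begin{equation}
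\label{e:lin}
\partial_tu+\sum_jA_j(t)\,\partial_ju=Bu
\end{equation}
with a constant matrix $B$. Take the spatial derivatives $\partial^\gamma u$ with $|\gamma|\le k$ as unknowns. The variables of the relaxation become $y=(y_\gamma)_{|\gamma|\le k}$ and $z=(z_{\alpha,\gamma})$. The set $\Omega$ is now defined by
\begin{equation}
\label{e:jets}
z_{j,\gamma}=y_{\gamma+e_j},\qquad
z_{0,\gamma}=By_\gamma-\sum_jA_j(t)\,y_{\gamma+e_j}\qquad(|\gamma|\le k).
\end{equation}
For $|\gamma|=k$, the first equation means that $z_{j,\gamma}$ depends only on $\gamma+e_j$, and it defines $y_{\gamma+e_j}$. The initial data are $\partial^\gamma u_0$, and the compact sets $Y$ and $Z$ contain the corresponding derivatives of $\ub$ in their interiors.

The program of section~\ref{ss:program} for these data is the \emph{relaxation of order $k$}. It is exact if $y_0=\ub(x)$ holds $\mu$-a.e.\ for all feasible $\mu$. Propositions~\ref{p:gap} and~\ref{p:rot} carry over. Translation by the derivatives of $\ub$ preserves \eqref{e:div} and \eqref{e:jets}, and the sizes of $Y$ and $Z$ play no role below. We therefore take $\ub=0$ in the proofs.

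All our lower bounds on $k$ come from one necessary condition. It applies when $B=0$ and $A_j(t)=t^{w_j-1}A_j$, with constant matrices $A_j$ and positive integers $w_j$. Set
\[
N:=(k+1)\max_jw_j,\qquad t^w\xi:=(t^{w_1}\xi_1,\ldots,t^{w_d}\xi_d),\qquad
\mathcal E:=\sum_jw_j\xi_j\partial_{\xi_j}.
\]
Let $\mathcal H_n$ be the real space of polynomials in $\xi\in\R^d$ of degree at most $n$ with Hermitian $m\times m$ coefficients. Define $\cT:\mathcal H_{2k}\to\mathcal H_{2k+1}$ by
\[
\cT p:=(2N-\mathcal E)p-\ii\big(A(\xi)^\top p-pA(\xi)\big).
\]
For any real $\xi$, the amplitude $\hat u(t)$ of a plane wave solves $t\hat u'=-\ii A(t^w\xi)\hat u$. Direct differentiation gives, for all $t>0$,
\begin{equation}
\label{e:monotone}
\frac{\mathrm d}{\mathrm dt}\Big[t^{-2N}\,\hat u^*p(t^w\xi)\,\hat u\Big]=-t^{-2N-1}\,\hat u^*(\cT p)(t^w\xi)\,\hat u .
\end{equation}

\begin{proposition}
\label{p:necessary}
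In this setting, if the relaxation of order $k$ is exact, there is $p\in\mathcal H_{2k}$ such that $\cT p$ is not the zero polynomial and is positive semidefinite on $\R^d$.
\end{proposition}

\begin{proof}
Suppose there is no such $p$. The positive semidefinite elements of $\mathcal H_{2k+1}$ form a closed pointed cone, which meets the range of $\cT$ only at zero. Hence some linear functional $\Lambda$ vanishes on the range of $\cT$ and is positive on all nonzero elements of the cone. Extend $\Lambda$ complex-linearly.

Let $\mathcal V_n$ be the space of polynomials of degree at most $n$ with values in $\C^{1\times m}$. The form $(a,a'):=\Lambda(a'^*a)$ is an inner product on $\mathcal V_k$. Define $\pi:\mathcal V_{k+1}\to\mathcal V_k$ by $(\pi a,a')=\Lambda(a'^*a)$ for all $a'\in\mathcal V_k$, so that $\pi$ is the identity on $\mathcal V_k$. Consider the following operators on $\mathcal V_k$:
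\[
\Xi_ja:=\pi(\ii\xi_ja),\qquad \Xi_0a:=\pi\big(-\ii aA(\xi)\big)-(N-\mathcal E)a .
\]
They are skew-Hermitian, because $(\Xi_ja,a)=\ii\Lambda(\xi_ja^*a)$ is imaginary and $2\re(\Xi_0a,a)=-\Lambda(\cT(a^*a))=0$.

Let $\eta$ range over the unit sphere of the complex dual of $\mathcal V_k$. For $|\gamma|\le k+1$, put $a_{\gamma,i}:=(\ii\xi)^\gamma e_i^\top$ and define the $i$-th component of $y_\gamma$ by
\[
y_{\gamma,i}:=\varepsilon\,t^{N-w\cdot\gamma}\re\eta(\pi a_{\gamma,i}).
\]
Define $z$ by \eqref{e:jets}. These functions are polynomial in $t$, and $y_\gamma$ vanishes at $t=0$ if $|\gamma|\le k$. For such $\gamma$, since $\mathcal Ea_{\gamma,i}=(w\cdot\gamma)a_{\gamma,i}$, we have
\begin{align*}
z_{j,\gamma,i}&=t^{-w_j}\,\varepsilon\,t^{N-w\cdot\gamma}\re\eta(\Xi_ja_{\gamma,i}),\\
z_{0,\gamma,i}&=\varepsilon\,t^{N-w\cdot\gamma-1}\re\eta\big(\pi(-\ii a_{\gamma,i}A(\xi))\big)
=\partial_ty_{\gamma,i}+t^{-1}\varepsilon\,t^{N-w\cdot\gamma}\re\eta(\Xi_0a_{\gamma,i}).
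\end{align*}
For small $\varepsilon$, Proposition~\ref{p:rot} applies with the skew maps $\eta\mapsto t^{-w_j}\eta\circ\Xi_j$ and $\eta\mapsto t^{-1}\eta\circ\Xi_0$. Since $y_0$ is not identically zero, the relaxation is not exact.
\end{proof}

\subsection{The optimal order for constant coefficients}

\begin{theorem}
\label{th:order}
Consider \eqref{e:lin} with constant $m\times m$ matrices $A_j$ and $B$.
\begin{enumerate}
\item[(i)] The relaxation of order $k$ is exact whenever $k\ge m-1$.
\item[(ii)] For every $m\ge2$ there is a system with $d=m^2$ and $B=0$ whose relaxation of order $k$ is not exact for any $k\le m-2$.
\item[(iii)] Let $d=2$, $B=0$ and $m\ge4k+3$. The relaxation of order $k$ is not exact for any strictly hyperbolic pair $(A_1,A_2)$ outside a proper algebraic subset of $(\R^{m\times m})^2$.
\end{enumerate}
\end{theorem}

Part (iii) is not vacuous. For every $m$, the strictly hyperbolic pairs form an open set, which contains the real spin matrices $(J_z,J_x)$ of size $m$.

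\begin{proof}
(i) Let $(\mu,\nu)$ be feasible. We prove a Carleman estimate for $\mu$ with the weight $e^{\lambda(t-T)^2}$, $\lambda>0$.

Consider scalar differential operators in $\partial_0,\ldots,\partial_d$ whose coefficients are real polynomials in $(t,\lambda)$. To each such $P$ of order at most $k+1$ we associate an $\R^m$-valued function $[P]$ on $\Omega$. It is obtained from $Pu$ by eliminating time derivatives with \eqref{e:lin} and then replacing $\partial^\gamma u$ by $y_\gamma$. If $P$ has order at most $k$, then $[P]$ does not depend on $z$, and by \eqref{e:jets} its total derivative in direction $\alpha$ is $[\partial_\alpha\circ P]$. Set
\[
(P,Q):=\big\langle e^{\lambda(t-T)^2}[P]\cdot[Q],\,\mu\big\rangle .
\]
Let $\dagger$ denote the formal adjoint for this weight, so that $\partial_j^\dagger=-\partial_j$ and $\partial_0^\dagger=-\partial_0-2\lambda(t-T)$. Write $\equiv$ for equality up to a polynomial in $\lambda$. The initial data vanish and the weight equals one at $t=T$, so \eqref{e:div} gives
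\begin{equation}
\label{e:move}
(\partial_\alpha\circ P,Q)\equiv(P,\partial_\alpha^\dagger\circ Q)\qquad\text{if $P$ and $Q$ have order at most }k.
\end{equation}

Call a pair $(P,Q)$ admissible if both orders are at most $k+1$ and their sum is at most $2k+1$. We claim that, for finitely many admissible pairs,
\begin{equation}
\label{e:claim}
\sum_iQ_i^\dagger P_i=0\quad\Longrightarrow\quad\sum_i(P_i,Q_i)\equiv0 .
\end{equation}
To see this, expand the sum into terms $(f\partial^\sigma,\partial^\tau)$ with space-time multi-indices $\sigma$ and $\tau$. Up to sign and terms of lower total order, \eqref{e:move} transfers one derivative from either side to the other, provided both orders stay at most $k+1$. Any two admissible splittings of the same multi-index $\omega=\sigma+\tau$ are joined by such transfers. Indeed, the lengths can be adjusted one step at a time, and two derivatives can be swapped by first moving into a side of order at most $k$.

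Fix one admissible splitting $\sigma(\omega)+\tau(\omega)$ of each $\omega$. By induction on the total order, our sum is $\equiv\sum_\omega(f_\omega\partial^{\sigma(\omega)},\partial^{\tau(\omega)})$. None of these steps changes $\sum_iQ_i^\dagger P_i$, so $\sum_\omega(\partial^{\tau(\omega)})^\dagger f_\omega\partial^{\sigma(\omega)}=0$. Each summand has leading term $\pm f_\omega\partial^\omega$, so all $f_\omega$ vanish. This proves \eqref{e:claim}.

Now let $h(\zeta):=\det(\zeta_0I+\sum_j\zeta_jA_j-B)$ and $P_n:=(\partial_{\zeta_0}^nh)(\partial_0,\ldots,\partial_d)$. Then $P_n$ has order at most $m-n$, $P_m=m!$, and $[P_0]=0$ by the Cayley--Hamilton theorem. Since $\partial_0^\dagger\partial_0-\partial_0\partial_0^\dagger=2\lambda$ and the $\partial_j$ commute with all our operators, the Leibniz rule gives Tr\`eves' identity
\[
P_0^\dagger P_0-P_0P_0^\dagger=\sum_{n=1}^m\frac{(2\lambda)^n}{n!}P_nP_n^\dagger .
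\]
Put $Q:=(-1)^mP_0^\dagger$. The operators $P_0$ and $Q$ have the same principal part, so $P_0-Q$ has order at most $m-1\le k$. Therefore
\[
(P_0,P_0)-(Q,Q)=\tfrac12(P_0+Q,P_0-Q)+\tfrac12(P_0-Q,P_0+Q)
\]
is a sum over admissible pairs, and its associated operator is $P_0^\dagger P_0-P_0P_0^\dagger$. As $(P_0,P_0)=0$, implication \eqref{e:claim} yields
\[
(Q,Q)+\sum_{n=1}^m\frac{(2\lambda)^n}{n!}(P_n^\dagger,P_n^\dagger)\equiv0 .
\]
Every term on the left is non-negative. The term $n=m$ shows that $\langle e^{\lambda(t-T)^2}|y_0|^2,\mu\rangle$ grows at most polynomially as $\lambda\to\infty$. Hence $y_0=0$ $\mu$-a.e.\ on $\{t<T\}$, which has full measure.

(ii) and (iii). Let $B=0$, and let $\mathcal C$ be the set of $\xi$ for which $A(\xi)$ is diagonalizable over $\R$. It is invariant under multiplication by real numbers. Suppose that $\mathcal C$ has nonempty interior and that the relaxation of order $k$ is exact. Take $p$ from Proposition~\ref{p:necessary} with all $w_j=1$, so that $N=k+1$.

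For $\xi\in\mathcal C$ every amplitude $\hat u$ is bounded. The bracket in \eqref{e:monotone} is then nonincreasing and tends to zero as $t\to\infty$, so $p(\xi)$ is positive semidefinite. The leading homogeneous part $P\ne0$ of $p$ is therefore positive semidefinite on $\mathcal C$. Its degree $n$ is even, since otherwise $P$ would vanish on $\mathcal C=-\mathcal C$.

The polynomial $\cT p$ has degree at most $n+1$, and its part of degree $n+1$ is $-\ii(A^\top P-PA)$. This part is positive semidefinite and odd, hence zero. Taking real parts preserves the trace, so we may assume that $P$ is real. We have found a nonzero real symmetric matrix polynomial $P$ such that
\begin{equation}
\label{e:polysym}
\deg P\le2k,\qquad P(\xi)A(\xi)\text{ is symmetric on }\R^d,\qquad P(\xi)\text{ is positive semidefinite on }\mathcal C .
\end{equation}
Appendix~\ref{app} shows that no such $P$ exists in two cases. The first is when $k\le m-2$ and the $A_j$ form a basis of $\R^{m\times m}$. The second is when $d=2$, $m\ge4k+3$ and $(A_1,A_2)$ avoids a proper algebraic set. The set $\mathcal C$ has nonempty interior in the first case, and also in the second if the pair is strictly hyperbolic. This proves (ii) and (iii).
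\end{proof}

\subsection{A gap at every order}

The first part of Theorem~\ref{th:order} fails for polynomial coefficients. Our example is the real form of a version of Lewy's operator \cite{Lew}. It has plane waves that first grow and then decay. Such waves also underlie the classical counterexamples to uniqueness for operators with smooth coefficients \cite{Ali}.

\begin{theorem}
\label{th:lewy}
Let $m=d=2$, and let $J$ be the rotation of $\R^2$ by a right angle. The system
\[
\partial_tu+J\,\partial_1u+tJ\,\partial_2u=0
\]
has $\mathcal U=\{\ub\}$, but its relaxation of order $k$ is not exact for any $k\ge0$.
\end{theorem}

\begin{proof}
Uniqueness follows from Fourier series. Suppose that the relaxation of order $k$ is exact, and take $p$ from Proposition~\ref{p:necessary} with $w=(1,2)$. Let $v_\pm$ be orthonormal vectors with $-\ii Jv_\pm=\pm v_\pm$. Choose the sign so that the non-negative polynomial $v_\pm^*(\cT p)v_\pm$ is not identically zero.

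For $\xi=\pm\lambda(2,-1)$, the function $\hat u(t)=e^{-\lambda(t-2)^2/2}v_\pm$ is a plane wave amplitude. Set
\[
g(t,\lambda):=v_\pm^*\,(\cT p)(\pm2\lambda t,\mp\lambda t^2)\,v_\pm .
\]
This polynomial is non-negative. It is nonzero because the image of $(t,\lambda)\mapsto(2\lambda t,-\lambda t^2)$ has nonempty interior. Integrating \eqref{e:monotone} over $1\le t\le3$ gives
\[
\int_1^3t^{-2N-1}e^{-\lambda(t-2)^2}g(t,\lambda)\dd t=O(\lambda^{2k}e^{-\lambda})\qquad\text{as }\lambda\to\infty .
\]
Restricting the integral to $|t-2|\le\lambda^{-1/2}$, we find that $\int_{-1}^1g(2+\sigma\lambda^{-1/2},\lambda)\dd\sigma$ decays exponentially. This quantity is a Laurent polynomial in $\lambda^{1/2}$, so it vanishes identically. Then $g$ vanishes on an open set, which is a contradiction.
\end{proof}

\section{Further comments}
\label{s:comments}

Under the hypotheses of Theorem~\ref{th:main}(ii), exactness of an infinite-dimensional linear program is decided by an $m\times m$ linear matrix inequality at each point along the solution. If the inequality is infeasible at one point of the initial data, a gap can be diagnosed without solving the PDE. Raising the degree of the SDPs in \cite{F,KHL} cannot remove it, because their values never exceed $\mathbb P$. On the other hand, Proposition~\ref{p:energy} gives exactness for smooth solutions of all symmetric hyperbolic systems, and of all strictly hyperbolic systems in one space dimension.

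Through the duality of \cite{F}, Theorem~\ref{th:main} is also a converse to the energy method. A function $\theta$ in \eqref{e:dual} is a density with a flux, and may depend on $(x,u)$ in an arbitrary nonlinear way. For the systems in that theorem, if such functions can certify that $u=\ub$, then the quadratic energy of Friedrichs already does.

Our results have three main limitations. We assume a smooth solution and bounded $Y$ and $Z$, so shocks are excluded. The initial data are fully prescribed, so the positive results say nothing about control or uncertain data. Finally, we have no complete criterion for reducible quasilinear systems. It would also be interesting to find the smallest order that works for all strictly hyperbolic systems with constant coefficients and $d=2$. By Theorem~\ref{th:order}, it lies between $(m-2)/4$ and $m-1$.

\appendix
\section{Systems without polynomial symmetrizers of low degree}
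\label{app}

We prove the two claims made after \eqref{e:polysym}.

Suppose first that the $A_j$ form a basis of $\R^{m\times m}$ and that $k\le m-2$. We may identify $\xi$ with the matrix $A(\xi)$. Let $P$ satisfy \eqref{e:polysym}, and consider the non-negative polynomial $f(\lambda):=e_i^\top P(\diag\lambda)e_i$ on $\R^m$. Suppose that $\lambda_i=\lambda_n$ for some $n\ne i$, and put $\xi:=\diag\lambda+s\,e_ie_n^\top$. Since $P(\xi)(\xi-\lambda_iI)$ is symmetric,
\[
s\,e_i^\top P(\xi)e_i=e_i^\top P(\xi)(\xi-\lambda_iI)e_n=e_n^\top P(\xi)(\xi-\lambda_iI)e_i=0 .
\]
Dividing by $s$ and letting $s\to0$ gives $f(\lambda)=0$. Being non-negative, $f$ is divisible by $\prod_{n\ne i}(\lambda_i-\lambda_n)^2$, which has degree $2m-2>2k$. So $f=0$ for every $i$, and by semidefiniteness $P$ vanishes on diagonal matrices. For any invertible $g$, the same argument applies to $\xi\mapsto g^\top P(g\xi g^{-1})g$. Hence $P$ vanishes on $\mathcal C$, and so $P=0$.

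Now let $d=2$ and $m\ge4k+3$. Consider the linear map $P\mapsto PA-A^\top P$ on symmetric matrix polynomials of degree at most $2k$. The pairs $(A_1,A_2)$ for which it is not injective form an algebraic set, so it suffices to find one pair outside this set. Take indices modulo $m$ and let $A(\xi)e_i=a_i(\xi)e_{i+1}$, where the $a_i$ are pairwise nonproportional real linear forms. If $P$ and $PA$ are symmetric, then $P_{i,n+1}\,a_n=P_{i+1,n}\,a_i$ for all $i$ and $n$. Fix an integer $c$ and put $f_i:=P_{i,c-i}$. Then
\begin{equation}
\label{e:chain}
f_i\,a_{c-1-i}=f_{i+1}\,a_i .
\end{equation}
Choose $i_0$ with $2i_0\in\{c,c+1\}$, and let $\mathcal I:=\{i_0,\ldots,i_0+2k\}$. Sums of two elements of $\mathcal I$ lie between $c$ and $c+4k+1$, so none is congruent to $c-1$. Thus $\mathcal I$ and $c-1-\mathcal I$ are disjoint modulo $m$. Iterating \eqref{e:chain} gives
\[
f_{i_0}\prod_{i\in\mathcal I}a_{c-1-i}=f_{i_0+2k+1}\prod_{i\in\mathcal I}a_i .
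\]
The two products are coprime and have degree $2k+1$, so $f_{i_0}=0$. By \eqref{e:chain}, all $f_i$ vanish. Since $c$ is arbitrary, $P=0$.

\end{document}
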